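# The exact optimal rate for contractions evaluated with relative errors in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $q$-contraction of a real Hilbert space, and suppose that each residual $x-Tx$ is computed with an arbitrary relative error of size at most $\sigma$, where $q,\sigma\in(0,1)$. We prove that, in infinite dimension, the best worst-case reduction of the distance to the fixed point after $N$ evaluations lies between $\rho^N$ and $M\rho^N$. Here $M$ depends only on $q$ and $\sigma$, and $\rho=\rho(q,\sigma)<1$ is given by a ratio of elliptic integrals and is symmetric in $q$ and $\sigma$. Exactly one multistep inertial method with constant coefficients attains this rate, and all its inertial coefficients are negative. As an application, we find the optimal rate for strongly monotone inclusions when a fixed resolvent is computed under Rockafellar's relative criterion with a constant tolerance.

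**Keywords:** Variational inclusion; Contraction; Relative error; Inertial method; Optimal rate; Conformal mapping

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given an $\alpha$-inverse strongly monotone mapping $A:H\to H$ and a maximal monotone operator $B$ on $H$, consider the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

Its solutions are the fixed points of the forward–backward mapping $J_\lambda(I-\lambda A)$, where $J_\lambda=(I+\lambda B)^{-1}$ [1]. To find a solution that is also fixed by a nonexpansive mapping $S$, Tianchai [2] studied the scheme

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=S\big(\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}(y_n-\lambda_nAy_n+e_n)\big), \tag{1.2}$$

with a contraction $f$, inertial parameters $\theta_n\ge0$ and summable errors $e_n$, and searched numerically for the fastest parameters. This raises a basic question: *how fast can any method be when every step contains an error, and which inertia achieves that speed?*

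We answer this question for contractions and relative errors. Contractions arise from (1.2) when $\alpha_n$ and $\lambda_n$ are held fixed, and from (1.1) under strong monotonicity. Let $T:H\to H$ be a $q$-contraction with fixed point $p$. An evaluation at $x_n$ returns a vector

$$g_n=x_n-Tx_n+e_n,\qquad \|e_n\|\le\sigma\|x_n-Tx_n\|. \tag{1.3}$$

Nothing else is assumed about $e_n$. Without errors the optimal rate is $q$; see Park and Ryu [3]. With errors, the Picard iteration has worst-case rate $q+\sigma+q\sigma$, so it may diverge when $\sigma>(1-q)/(1+q)$. The following two results are representative of what is known.

**Theorem R** (Rockafellar [4], special case) *Let $B$ be maximal monotone and strongly monotone, and let $\lambda>0$. If $\|x_{n+1}-J_\lambda x_n\|\le\sigma_n\|x_{n+1}-x_n\|$ and $\sum_n\sigma_n<\infty$, then $\{x_n\}$ converges linearly to the zero of $B$.*

**Theorem V** (Vasin et al. [5]) *Suppose that the operator of a saddle point problem is $\mu$-strongly monotone and $L$-Lipschitzian, and is evaluated with relative error $\sigma$. Gradient descent–ascent with a suitable constant step converges linearly if $\sigma<\mu/L$, and this threshold is sharp. The extragradient method converges linearly if $\sigma$ is below a threshold of order $\sqrt{\mu/L}$.*

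In this paper, we allow every $q,\sigma\in(0,1)$. Put $a=1-q^2$, $b=1-\sigma^2$, and

$$I_1=\int_0^\infty\frac{dw}{\sqrt{w(a+w)(b+w)}},\qquad I_2=\int_0^{(1-q)(1-\sigma)}\frac{dw}{\sqrt{w(a-w)(b-w)}}.$$

With $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1/2}d\varphi$, define $\rho=\rho(q,\sigma)\in(0,1)$ by

$$\frac{K(\sqrt{1-\rho^2})}{K(\rho)}=\frac{2I_2}{I_1}. \tag{1.4}$$

The left side decreases from $\infty$ to $0$, so $\rho$ is well defined, continuous, and symmetric in $q$ and $\sigma$. We construct constants $\beta,\theta_1,\theta_2,\dots$ for which the method

$$x_{n+1}=x_n-\beta g_n+\sum_{j=1}^n\theta_j(x_{n+1-j}-x_{n-j}),\qquad n\ge0, \tag{1.5}$$

satisfies $\|x_n-p\|\le M(q,\sigma)\rho^n\|x_0-p\|$ (Theorem 3.1). In infinite dimension no deterministic or randomized method guarantees a factor smaller than $\rho^n$ (Theorem 3.2). The optimal constants in (1.5) are unique, and every $\theta_j$ is negative (Theorem 3.3). The asymptotic rate $\rho$ can also be attained without knowing $q$ or $\sigma$ (Theorem 3.4).

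The usual proofs, which compare each iterate only with a solution, cannot give these results. If one knows only that $\|Tx-p\|\le q\|x-p\|$, then no deterministic method guarantees any progress when $q^2+\sigma^2\ge1$ (Proposition 3.5).

Several ingredients come from earlier work. Optimal methods for linear systems were derived from exterior conformal mappings in [6], and their local behavior on nonlinear equations was studied in [7]. For gradient methods with relative errors, sharp one-step bounds appear in [8], a frequency-domain analysis in [9], and potential-theoretic lower bounds in the recent paper of Vasin and Gasnikov [10]. Our upper bound uses multipliers in the spirit of [11, 12], and our lower bound uses the rotation arguments of [13, 14]. Negative inertia was proposed for games in [15]. The curve that governs our problem is a Cartesian oval. Such ovals bound products of two discs [16], and their connection with elliptic integrals is classical [17].

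The main new step is contained in Lemmas 2.5 and 2.6. They show that the modulus of the exterior conformal mapping of this oval is a valid multiplier for *every nonlinear* contraction, exactly at the critical rate. As a result, nonlinear mappings with arbitrary errors have the same optimal rate as affine mappings with affine errors.

## 2 Preliminaries

Fix $q,\sigma\in(0,1)$. A mapping $T$ is a *$q$-contraction* if $\|Tx-Ty\|\le q\|x-y\|$ for all $x,y\in H$. An answer $g_n$ is *admissible* if it satisfies (1.3). A *deterministic method* receives a starting point $u$ and chooses each $x_n$ as an arbitrary function of $u,g_0,\dots,g_{n-1}$. Thus $x_N$ is its output after $N$ evaluations. A *randomized method* chooses $x_n$ as a measurable function of these data and a random seed.

We write $\mathbb D$ for the open unit disc, and put $r_\pm=(1\pm q)(1\pm\sigma)$ and

$$P(r)=r^2-2q\sigma r+ab,$$

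$$Q(r)=4r^2-P(r)^2=(r-r_-)(r_+-r)\big(r+(1-q)(1+\sigma)\big)\big(r+(1+q)(1-\sigma)\big).$$

The first two lemmas are classical.

**Lemma 2.1** (Schwarz–Christoffel [18]) *Let $W$ be a real polynomial of degree three or four with real simple zeros. A primitive of $W^{-1/2}$ maps the upper or lower half-plane conformally onto a rectangle and extends to a homeomorphism of the closures in the Riemann sphere. The corners correspond to the zeros of $W$, together with $\infty$ in the cubic case. If two adjacent zeros are replaced by a double zero, then the image is a half-strip.*

**Lemma 2.2** (Nevanlinna [19]) *Let $F$ be holomorphic with $\operatorname{Im}F\ge0$ in the upper half-plane. Suppose that it extends continuously, with real values, to $(-\infty,s_0)\setminus\{0\}$, where $s_0>0$. Then*

$$F(t)=-\frac ct+A_0+A_1t+\int_{[s_0,\infty)}\Big(\frac1{s-t}-\frac1s\Big)d\nu(s),$$

*where $c,A_1\ge0$, $A_0\in\mathbb R$, and $\nu$ is a nonnegative measure. In particular, the Laurent series of $F$ at $0$ converges for $0<|t|<s_0$, and its coefficients of index $j\ge1$ are nonnegative. They are all positive if $\nu\ne0$.*

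Define

$$h(w)=P(|w|)-2\operatorname{Re}w,\qquad \mathcal O=\{w\in\mathbb C:h(w)\le0\},\qquad \Gamma=\{w\in\mathbb C:h(w)=0\}.$$

**Lemma 2.3** *The set $\Gamma$ is an analytic Jordan curve that bounds $\mathcal O$ and is symmetric about $\mathbb R$. We have $\mathcal O\cap\mathbb R=[r_-,r_+]$, and $|w|$ is strictly monotone on each half of $\Gamma$. The interior of $\mathcal O$ contains $a$, $b$, and the disc $|w-1|\le q$.*

*Proof* We have $h(0)>0$. For $r>0$, the condition $h(re^{i\chi})\le0$ reads $\cos\chi\ge P(r)/(2r)$. The function $P(r)/(2r)$ is at most $1$ exactly on $[r_-,r_+]$. Its only critical point is its minimum at $r=\sqrt{ab}$, where its value is $\sqrt{ab}-q\sigma\in(-1,1)$. Hence

$$\mathcal O=\big\{re^{i\chi}:r_-\le r\le r_+,\ |\chi|\le\arccos\big(P(r)/(2r)\big)\big\},$$

and the gradient of $P(r)/(2r)-\cos\chi$ does not vanish on $\Gamma$. Clearly $a,b\in(r_-,r_+)$. Finally, $|w-1|\le q$ gives

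$$h(w)=|w-1|^2-1+ab-2q\sigma|w|\le-a\sigma^2<0.\qquad\square$$

Let $\Psi$ be the conformal mapping of $\mathbb D$ onto the exterior of $\mathcal O$ in the Riemann sphere such that $\Psi(\zeta)=-c/\zeta+O(1)$ at $0$, with $c>0$. It extends holomorphically across the unit circle, because $\Gamma$ is analytic. By symmetry it has real coefficients, maps $(0,1]$ increasingly onto $(-\infty,r_-]$, and satisfies $\Psi(-1)=r_+$. Let $\rho\in(0,1)$ be its zero, and put

$$\beta=\rho/c,\qquad r(\varphi)=|\Psi(e^{i\varphi})|.$$

**Lemma 2.4** *The number $\rho$ satisfies (1.4), and $\beta=\big(I_1/(2K(\rho))\big)^2$. Moreover,*

$$\zeta(\zeta-\rho)(1-\rho\zeta)\Psi'(\zeta)^2=\beta\,\Psi(\zeta)(\Psi(\zeta)-a)(\Psi(\zeta)-b), \tag{2.1}$$

$$\frac{4r'(\varphi)^2}{Q(r(\varphi))}=\frac{\beta}{1-2\rho\cos\varphi+\rho^2},\qquad 0<\varphi<\pi. \tag{2.2}$$

*Proof* The polynomial

$$E(w,r)=w^2-P(r)w+r^2=(1-w)r^2+2q\sigma wr+w(w-ab)$$

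is quadratic in each variable. Its discriminant in $w$ is $-Q(r)$, and its discriminant in $r$ is $4w(w-a)(w-b)$. Where $E=0$, these equal $(\partial_wE)^2$ and $(\partial_rE)^2$, respectively. Along any smooth curve on which $E=0$ we therefore have Euler's relation

$$-Q(r)\,dw^2=4w(w-a)(w-b)\,dr^2. \tag{2.3}$$

This applies to $w=\Psi(e^{i\varphi})$ and $r=r(\varphi)$, since $w+\bar w=P(r)$ and $w\bar w=r^2$.

The function

$$\frac{\zeta(\zeta-\rho)(1-\rho\zeta)\Psi'^2}{\Psi(\Psi-a)(\Psi-b)}$$

is holomorphic near $\overline{\mathbb D}$ and equals $\rho/c$ at $0$. By (2.3), at $\zeta=e^{i\varphi}\ne\pm1$ it equals the real number $4|1-\rho\zeta|^2r'^2/Q(r)$. It is therefore constant, which proves (2.1) and (2.2).

Integrating (2.1) over $(0,\rho)$ and $(\rho,1)$, we obtain

$$I_1=\sqrt\beta\int_0^\rho\frac{d\zeta}{\sqrt{\zeta(\rho-\zeta)(1-\rho\zeta)}},\qquad I_2=\sqrt\beta\int_\rho^1\frac{d\zeta}{\sqrt{\zeta(\zeta-\rho)(1-\rho\zeta)}}. \tag{2.4}$$

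By the substitution $\zeta\mapsto1/\zeta$, the second integral is half of the integral over $(\rho,1/\rho)$. Substituting $\zeta=\rho s^2$ now gives $I_1=2\sqrt\beta K(\rho)$ and $I_2=\sqrt\beta K(\sqrt{1-\rho^2})$. $\square$

**Lemma 2.5** *Let $t_0=(\rho+\rho^{-1})/2$. There are numbers $c_j\ge0$ such that*

$$r(\varphi)=c_0-\sum_{j\ge1}c_j\cos^j\varphi,\qquad \sum_{j\ge1}c_jt_0^j\le c_0.$$

*Proof* Write $r(\varphi)=R(\cos\varphi)$. Since $r$ increases from $r_-$ to $r_+$ on $[0,\pi]$, equation (2.2) gives $F_2(R(t))=F_1(t)$ on $[-1,1]$, where

$$F_1(t)=\int_t^1\frac{\sqrt\beta\,ds}{\sqrt{2\rho(t_0-s)(1-s^2)}},\qquad F_2(r)=\int_{r_-}^r\frac{2\,ds}{\sqrt{Q(s)}}.$$

Put $\ell=F_1(-1)=F_2(r_+)$. By Lemma 2.1, $F_1$ continues to a conformal mapping of the lower half-plane onto a rectangle $(0,\ell)\times(0,L_1)$. It sends $1,-1,\infty,t_0$ to $0,\ell,\ell+iL_1,iL_1$, respectively. Likewise, $F_2$ maps the upper half-plane onto $(0,\ell)\times(0,L_2)$, where $L_2=\infty$ if $q=\sigma$.

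We compare the two heights. The substitution $s=(\zeta+\zeta^{-1})/2$ and (2.4) give

$$L_1=\int_1^{t_0}\frac{\sqrt\beta\,ds}{\sqrt{2\rho(t_0-s)(s^2-1)}}=I_2.$$

For $0<r<r_-$ we have $P(r)>2r$, so the smaller root $w$ of $E(w,r)=0$ lies in $(0,r)$. By (2.3), it increases from $0$ to $r_-$ as $r$ does, and

$$I_2=\int_0^{r_-}\frac{2\,dr}{\sqrt{-Q(r)}}=\int_{r_+}^\infty\frac{2\,dr}{\sqrt{-Q(r)}}.$$

The last equality follows from the substitution $r\mapsto ab/r$. Thus $F_2(0)=iL_1$ and $F_2(\infty)=\ell+iL_1$. The remaining zeros of $Q$ are negative, so $L_1<L_2$.

It follows that $R=F_2^{-1}\circ F_1$ maps the lower half-plane into the upper half-plane. It extends continuously to $(-\infty,t_0)$ and is positive there, since it maps $(-\infty,-1)$, $[-1,1]$ and $(1,t_0)$ onto $(r_+,\infty)$, $[r_-,r_+]$ and $(0,r_-)$. After reflection in the real axis, Lemma 2.2 applies to $-R$, which has no pole at $0$. Hence $R(t)=c_0-\sum_{j\ge1}c_jt^j$ for $|t|<t_0$, with $c_j\ge0$. Letting $t\uparrow t_0$ in $R(t)>0$ completes the proof. $\square$

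Below, $\int$ denotes the mean over $\zeta=e^{i\varphi}$, and Fourier series take values in the complexification of $H$.

**Lemma 2.6** *Let $T$ be a $q$-contraction with $T0=0$, and let $\sum_{n\ge0}\rho^{-2n}\|x_n\|^2<\infty$. Put $X=\sum_n\rho^{-n}x_n\zeta^n$ and $Y=\sum_n\rho^{-n}(Tx_n)\zeta^n$. Then*

$$\int r(\varphi)\big(q^2\|X\|^2-\|Y\|^2\big)\ge0.$$

*Proof* Call a continuous weight *good* if the inequality holds with that weight in place of $r$. Good weights form a convex cone that is closed under uniform limits. The weight $1$ is good by Parseval's identity. Put $x_n=0$ for $n<0$. For $k\ge1$, Parseval's identity gives

$$\int(\rho^k+\rho^{-k}-2\cos k\varphi)\|X\|^2=\sum_{n\in\mathbb Z}\rho^{-2n-k}\|x_n-x_{n+k}\|^2.$$

The same formula holds for $Y$ and $\{Tx_n\}$. Since $T$ is a $q$-contraction, the weight $\rho^k+\rho^{-k}-2\cos k\varphi$ is good. By the binomial theorem, $t_0^j-\cos^j\varphi$ is a nonnegative combination of these weights. Lemma 2.5 gives the uniformly convergent expansion

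$$r(\varphi)=\Big(c_0-\sum_{j\ge1}c_jt_0^j\Big)+\sum_{j\ge1}c_j(t_0^j-\cos^j\varphi),$$

so $r$ is good. $\square$

For $m>0$ and vectors $X,V,G$, put

$$\mathcal Q_m(X,V,G)=m\big(q^2\|X\|^2-\|X-V\|^2\big)+\sigma^2\|V\|^2-\|G-V\|^2.$$

Completing the square in $V$, we get

$$\mathcal Q_m(X,V,G)=\frac{\|mX+G\|^2}{m+b}-am\|X\|^2-\|G\|^2-(m+b)\Big\|V-\frac{mX+G}{m+b}\Big\|^2. \tag{2.5}$$

**Lemma 2.7** *Let $w\in\Gamma$, $m=\sigma|w|/q$, and $v=(m+w)/(m+b)$. Then:*

(i) *$\mathcal Q_m(X,V,wX+D)\le2\operatorname{Re}\langle(v-w)X,D\rangle+\|D\|^2/b$ for all $X,V,D$;*

(ii) *$|1-v|=q$ and $|w-v|=\sigma|v|$.*

*Proof* We have

$$|m+w|^2-(m+b)(am+|w|^2)=(qm-\sigma|w|)^2-mh(w)=0.$$

Thus (i) follows from (2.5) by dropping the last term and expanding. The same identity shows that $\mathcal Q_m(1,v,w)=0$. Next,

$$|w-b|^2=|w|^2-bP(|w|)+b^2=(\sigma|w|+bq)^2=q^2(m+b)^2.$$

Hence $|1-v|=q$, and $\mathcal Q_m(1,v,w)=0$ reduces to $|w-v|=\sigma|v|$. $\square$

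## 3 Main results

Define the real numbers $\theta_j$ by

$$1-\sum_{j\ge1}\theta_jz^j=-\frac{\beta z\,\Psi(\rho z)}{1-z}. \tag{3.1}$$

The right side is holomorphic near $\{|z|\le1/\rho\}$ and equals $1$ at $0$. Our first theorem permits absolute errors in addition to the relative ones.

**Theorem 3.1** *Let $q,\sigma\in(0,1)$, and let $T$ be a $q$-contraction of a real Hilbert space with fixed point $p$. Let $\{x_n\}$ be generated by (1.5) with the above constants, where*

$$g_n=x_n-Tx_n+e_n,\qquad \|e_n\|^2\le\sigma^2\|x_n-Tx_n\|^2+\varepsilon_n^2.$$

*There is a constant $M$, depending only on $q$ and $\sigma$, such that for all $N\ge0$,*

$$\|x_N-p\|\le M\rho^N\|x_0-p\|+M\Big(\sum_{n<N}\rho^{2(N-n)}\varepsilon_n^2\Big)^{1/2}.$$

*In particular, $x_n\to p$ strongly if $\varepsilon_n\to0$, and $\|x_N-p\|\le M\rho^N\|x_0-p\|$ under (1.3).*

*Proof* After a translation we may assume that $p=0$. Fix $N$, put $\Delta=\sum_{n<N}\rho^{-2n}\varepsilon_n^2$, and choose $k\le N$ maximizing $\rho^{-k}\|x_k\|$. Replace $e_n$ by $0$ for every $n\ge k$. This does not change $x_0,\dots,x_k$. From now on $\{x_n\}$ denotes the modified sequence. It suffices to prove that $\rho^{-k}\|x_k\|\le M(\|x_0\|+\sqrt\Delta)$.

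Let $X,Y,G,Z$ be the formal power series in $\zeta$ with coefficients $\rho^{-n}x_n$, $\rho^{-n}Tx_n$, $\rho^{-n}g_n$, $\rho^{-n}e_n$, and put $V=X-Y$. Then $G=V+Z$, and $Z$ is a polynomial. By (3.1) with $z=\zeta/\rho$, the recursion (1.5) reads

$$G=\Psi X+dx_0,\qquad d(\zeta)=-\frac{\Psi(\zeta)}{1-\zeta/\rho}. \tag{3.2}$$

The function $d$ is holomorphic near $\overline{\mathbb D}$, except for a simple pole at $0$.

We first show that the coefficients of $X$ are square summable. Put $\Phi=1/(1-\Psi)$. By Lemma 2.3, the functions $\Phi$ and $\Phi d$ are holomorphic near $\overline{\mathbb D}$, and $\|\Phi\|_\infty:=\max_{\overline{\mathbb D}}|\Phi|<1/q$. Equation (3.2) becomes $X=\Phi(Y-Z)+\Phi dx_0$. Let $\|\cdot\|_{(n)}$ denote the $\ell^2$ norm of the first $n$ coefficients. Then

$$\|X\|_{(n)}\le\|\Phi\|_\infty\big(q\|X\|_{(n)}+\|Z\|_{(n)}\big)+\|\Phi d\|_\infty\|x_0\|.$$

Hence $\|X\|_{(n)}$ is bounded. All the series therefore have square summable coefficients, and (3.2) holds almost everywhere on the unit circle.

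Put $s^2=\sum_{n\ge k}\rho^{-2n}\|x_n\|^2$. By the choice of $k$,

$$\rho^{-n}\|x_n\|\le s\qquad\text{for all }n\ge0. \tag{3.3}$$

On the unit circle, let $m$ and $v$ be as in Lemma 2.7 with $w=\Psi(\zeta)$. Thus $m=\sigma r(\varphi)/q$. By Lemma 2.6, Parseval's identity, and $\|x-Tx\|\ge(1-q)\|x\|$, we obtain

$$\int\mathcal Q_m(X,V,G)\ge\sum_{n\ge0}\rho^{-2n}\big(\sigma^2\|x_n-Tx_n\|^2-\|e_n\|^2\big)\ge\sigma^2(1-q)^2s^2-\Delta. \tag{3.4}$$

On the other hand, (3.2) and Lemma 2.7(i) give

$$\int\mathcal Q_m(X,V,G)\le2\operatorname{Re}\int(v-\Psi)\bar d\,\langle X,x_0\rangle+\frac{\|x_0\|^2}{b}\int|d|^2.$$

The function $(v-\Psi)\bar d$ is smooth on the circle, so its Fourier coefficients are absolutely summable. By (3.3), the Fourier coefficients of $\langle X,x_0\rangle$ are bounded by $s\|x_0\|$, and $\|x_0\|\le s$. The right side is therefore at most $M_0s\|x_0\|$, where $M_0$ depends only on $q$ and $\sigma$. Together with (3.4), this yields

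$$\rho^{-k}\|x_k\|\le s\le\frac{M_0\|x_0\|}{\sigma^2(1-q)^2}+\frac{\sqrt\Delta}{\sigma(1-q)}.\qquad\square$$

**Theorem 3.2** *Let $H$ be infinite-dimensional, $q,\sigma\in(0,1)$, $u\in H$, and $N\ge1$.*

(i) *For every deterministic method there are an affine $q$-contraction with fixed point $p$ and admissible answers such that $\|u-p\|=1$ and $\|x_N-p\|\ge\rho^N$.*

(ii) *For every randomized method and $\delta\in(0,1)$ there are an affine $q$-contraction with fixed point $p$ and a rule giving admissible answers such that $\|u-p\|=1$ and $\|x_N-p\|\ge(1-\delta)\rho^N$ with probability at least $1-\delta$.*

*Proof* We may take $u=0$. Consider the complex $L^2$ space of the Poisson measure of the point $\rho$ on the unit circle, regarded as a real Hilbert space. Let $v$ be as in Lemma 2.7 with $w=\Psi(\zeta)$. Let $\mathcal K_n$ be the real span of $\Psi,\dots,\Psi^n$, with $\mathcal K_0=\{0\}$. For $y\in\mathcal K_N$, the function $\zeta^N(1-y)$ is holomorphic near $\overline{\mathbb D}$ and equals $\rho^N$ at $\rho$. Poisson's formula and the Cauchy–Schwarz inequality give

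$$\|1-y\|\ge\rho^N,\qquad y\in\mathcal K_N. \tag{3.5}$$

Put $\mathcal W=\mathbb R1+\mathcal K_N$ and $\mathcal E=\mathcal W+v\mathcal W$. Choose an orthonormal basis $f_1,\dots,f_D$ of $\mathcal E$ whose first $n$ vectors span $\mathcal K_n$ for each $n\le N$. With $P_{\mathcal E}$ the orthogonal projection onto $\mathcal E$, define

$$T_0y=1+P_{\mathcal E}\big((1-v)(y-1)\big),\qquad y\in\mathcal E.$$

By Lemma 2.7(ii), $T_0$ is a $q$-contraction with fixed point $1$. For $y\in\mathcal K_N$ we have $y-T_0y=v(y-1)$, and hence

$$\|\Psi\cdot(y-1)-(y-T_0y)\|=\sigma\|y-T_0y\|. \tag{3.6}$$

Given orthonormal vectors $u_1,\dots,u_D\in H$, define an isometry $U:\mathcal E\to H$ by $Uf_j=u_j$. Put $T=UT_0U^*$ and $p=U1$. Let

$$y_n=\sum_{j\le n}\langle x_n,u_j\rangle f_j\in\mathcal K_n\quad(n\le N),\qquad g_n=x_n-Uy_n+U\big(\Psi\cdot(y_n-1)\big)\quad(n<N). \tag{3.7}$$

Since $\Psi\cdot(y_n-1)\in\mathcal K_{n+1}$, the answer $g_n$ depends only on $x_n$ and $u_1,\dots,u_{n+1}$. Put $\eta_n=\|U^*x_n-y_n\|$. We have

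$$g_n-(x_n-Tx_n)=U\big[\Psi\cdot(y_n-1)-(y_n-T_0y_n)+T_0U^*x_n-T_0y_n\big]$$

and $(I-T_0)U^*x_n=U^*(x_n-Tx_n)$. Thus (3.6) and (3.5) imply

$$\|g_n-(x_n-Tx_n)\|\le\sigma\|x_n-Tx_n\|+3\eta_n,\qquad \|x_n-p\|\ge\rho^N-\eta_n, \tag{3.8}$$

for $n<N$ and $n\le N$, respectively.

(i) When the method chooses $x_n$ with $n<N$, take $u_{n+1}$ orthogonal to $x_0,\dots,x_n,u_1,\dots,u_n$, and answer by (3.7). Once $x_N$ is known, complete the orthonormal family by vectors orthogonal to $x_0,\dots,x_N$. Then every $\eta_n$ vanishes, and (3.8) proves the claim.

(ii) By continuity, choose $\sigma'<\sigma$ such that $\rho'=\rho(q,\sigma')$ satisfies $\rho'^N>\xi:=(1-\delta)\rho^N$. Make the above construction for $(q,\sigma')$. Choose $(u_j)$ uniformly at random among the orthonormal families in a subspace of large finite dimension $L$.

With the answers (3.7), the point $x_n$ depends only on the seed and $u_1,\dots,u_n$. Conditionally on these, the expectation of $\eta_n^2$ is at most $D\|x_n\|^2/(L-N)$. For any $\eta>0$ and sufficiently large $L$, Markov's inequality shows that, with probability at least $1-\delta$, we have $\eta_n\le\eta\|x_n\|$ for all $n\le N$.

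On this event, (3.8) and $\|x_n\|\le\|x_n-p\|+1$ give

$$\|x_n-p\|\ge\frac{\rho'^N-\eta}{1+\eta}\ge\xi,$$

provided $\eta$ is small. Consequently $\|x_n\|\le(1+\xi^{-1})(1-q)^{-1}\|x_n-Tx_n\|$. If also $3\eta(1+\xi^{-1})\le(1-q)(\sigma-\sigma')$, then (3.8) shows that all answers are admissible for $\sigma$.

Now let the rule return (3.7) when it is admissible, and the exact residual otherwise. This does not change the run on the above event. By Fubini's theorem, some fixed family $(u_j)$ has the required property. $\square$

**Theorem 3.3** *Let $q,\sigma\in(0,1)$.*

(i) *Suppose that a method of the form (1.5), with real constants $\tilde\beta,\tilde\theta_j$, satisfies $\limsup_n\|x_n-p\|^{1/n}\le\rho$ for all $q$-contractions of $\mathbb R^2$, all starting points and all admissible answers. Then $\tilde\beta=\beta$ and $\tilde\theta_j=\theta_j$ for every $j$.*

(ii) *We have $\theta_1<\theta_2<\cdots<0$.*

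*Proof* (i) Clearly $\tilde\beta\ne0$. Consider the formal Laurent series

$$\psi(z)=-\frac{1-z}{\tilde\beta z}\Big(1-\sum_{j\ge1}\tilde\theta_jz^j\Big).$$

Identify $\mathbb R^2$ with $\mathbb C$. For $w\in\Gamma$ and $v$ as in Lemma 2.7, take $Tx=(1-v)x$, $g_n=wx_n$, and $x_0=1$. These answers are admissible. By hypothesis, $F(z)=(1-z)\sum_nx_nz^n$ is holomorphic for $|z|<1/\rho$, and $F(0)=1$, $F(1)=0$. The recursion gives $wF=\psi\,(F-1)$, that is,

$$\psi=w+\frac{w}{F-1}.$$

Thus $\psi$ is meromorphic for $|z|<1/\rho$, omits $w$, and satisfies $\psi(0)=\infty$ and $\psi(1)=0$. Since $w\in\Gamma$ was arbitrary, the connected range of $\psi$ lies in the exterior of $\mathcal O$. The self-mapping $\zeta\mapsto\Psi^{-1}(\psi(\zeta/\rho))$ of $\mathbb D$ fixes $0$ and $\rho$. By Schwarz's lemma it is the identity, and (i) follows from (3.1).

(ii) Since $\mathcal O$ is symmetric in $q$ and $\sigma$, we may assume $a\le b$. Put

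$$I_3=\int_0^a\frac{dw}{\sqrt{w(a-w)(b-w)}}.$$

We claim that $I_3>2I_2$. If $a=b$, then $I_3=\infty$. If $a<b$, then the substitution $w\mapsto b(a-w)/(b-w)$ preserves this differential up to sign. It maps $(0,r_-)$ onto the interval $((1-q)(1+\sigma),a)$, whose left endpoint exceeds $r_-$. This proves the claim.

Continue the functions

$$F_3(\zeta)=\int_0^\zeta\frac{\sqrt\beta\,ds}{\sqrt{s(\rho-s)(1-\rho s)}},\qquad F_4(w)=\int_{-\infty}^w\frac{ds}{\sqrt{-s(a-s)(b-s)}}$$

from $(0,\rho)$ and $(-\infty,0)$ to the upper half-plane. By Lemma 2.1 and (2.4), their images are $(0,I_1)\times(0,2I_2)$ and $(0,I_1)\times(0,I_3)$. By (2.1), $F_4^{-1}\circ F_3$ continues $\Psi$ to a self-mapping of the upper half-plane. Its boundary values are real on $(-\infty,1/\rho)\setminus\{0\}$ and nonreal on $(1/\rho,\infty)$.

Lemma 2.2 now shows that the Laurent coefficients $\Psi_j$ of $\Psi$ are positive for $j\ge1$. By (3.1), $\theta_{j+1}-\theta_j=\beta\rho^j\Psi_j>0$. Since $\theta_j\to0$, assertion (ii) follows. $\square$

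**Theorem 3.4** *There is a single deterministic procedure, using neither $q$ nor $\sigma$, with the following property. For all $q,\sigma\in(0,1)$, all $q$-contractions and all admissible answers, its output $z_n$ after $n$ evaluations satisfies*

$$\limsup_{n\to\infty}\|z_n-p\|^{1/n}\le\rho(q,\sigma).$$

*Proof* Enumerate the rational pairs $(q_i,\sigma_i)\in(0,1)^2$, and put $\rho_i=\rho(q_i,\sigma_i)$. The procedure stores its current output $z$ and an answer $g$ obtained at $z$. A *trial* of index $i$ and length $k$ runs $k$ steps of (1.5) from $z$, with the constants for $(q_i,\sigma_i)$, and obtains an answer $g'$ at the final point $z'$. If $\|g'\|\le k\rho_i^k\|g\|$, then the trial is accepted and $(z',g')$ replaces $(z,g)$.

Stage $k=1,2,\dots$ consists of $k^2$ trials of length $k$. It lists the indices $1,\dots,k$ in order of increasing $\rho_i$ and starts with the first. After each rejection it passes to the next index, if there is one.

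Fix $i$ with $q_i\ge q$ and $\sigma_i\ge\sigma$. Every admissible answer at a point $x$ has norm between $r_-\|x-p\|$ and $r_+\|x-p\|$. By Theorem 3.1, all trials of index $i$ are accepted once $k\ge M(q_i,\sigma_i)r_+/r_-$. For large $k$, stage $k$ therefore contains at least $k^2-k$ accepted trials, each of which multiplies $\|g\|$ by at most $k\rho_i^k<1$.

The stage uses $k^2(k+1)$ evaluations and multiplies $\|g\|$ by at most $\rho_i^{(1+o(1))k^3}$. Its length is a vanishing fraction of the total length of the preceding stages. Hence $\limsup_n\|z_n-p\|^{1/n}\le\rho_i$. Letting $(q_i,\sigma_i)\to(q,\sigma)$ completes the proof. $\square$

The next result shows that the comparisons between different iterates in Lemma 2.6 cannot be avoided.

**Proposition 3.5** *Let $H$ be infinite-dimensional. Put $\tau=q\sqrt b+\sigma\sqrt a$ if $q^2+\sigma^2<1$, and $\tau=1$ otherwise. Consider all mappings $T$, not necessarily continuous, such that $\|Tx-p\|\le q\|x-p\|$ for some $p$ and all $x$. Under (1.3), the smallest worst-case value of $\|x_N-p\|/\|u-p\|$ among deterministic methods is $\tau^N$.*

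*Proof* If $\tau=1$, then $x_N=u$ attains the bound. Otherwise, put $m=\sigma\sqrt{ab}/q$ and $s=1-q\sigma/\sqrt{ab}>0$. For an admissible answer $g$ at $x$ we have $\mathcal Q_m(x-p,x-Tx,g)\ge0$. By (2.5),

$$(m-\sigma^2)\|g\|^2-2m\langle x-p,g\rangle\le-m(ab-q^2m)\|x-p\|^2.$$

Multiplying by $s/m$ and adding $\|x-p\|^2$, we obtain

$$\|x-sg-p\|^2\le\big(1-(\sqrt{ab}-q\sigma)^2\big)\|x-p\|^2=\tau^2\|x-p\|^2.$$

So $x_{n+1}=x_n-sg_n$ attains the bound.

For the lower bound, let $u=0$. Successively choose unit vectors $u_{n+1}$ orthogonal to $x_0,\dots,x_n,u_1,\dots,u_n$, and put

$$p_n=\sqrt{1-\tau^2}\sum_{j=0}^n\tau^ju_{j+1},\qquad p=p_{N-1}+\tau^Nu_{N+1}.$$

Then $\|p\|=1$ and $D_n:=\|x_n-p\|\ge\tau^n$ for $n\le N$. For $n<N$, the number $D_n=(\|x_n-p_n\|^2+\tau^{2n+2})^{1/2}$ is known at step $n$.

Answer with the vector $g_n$ of length $\sqrt{ab}\,D_n$ in the direction of $x_n-p_n$. If $x_n=p_n$, which forces $\tau=1$, use the direction $u_{n+1}$. The angle between $g_n$ and $x_n-p$ is at most $\arcsin\tau\le\arcsin q+\arcsin\sigma$. Hence there is a vector $v_n$ of length $\sqrt a\,D_n$ making angles at most $\arcsin q$ with $x_n-p$ and at most $\arcsin\sigma$ with $g_n$. By the law of cosines, $\|x_n-p-v_n\|\le qD_n$ and $\|g_n-v_n\|\le\sigma\|v_n\|$.

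For a repeated query, reuse the earlier $g_n$ and $v_n$. It remains to set $Tx_n=x_n-v_n$ for $n<N$, and $Tx=p$ at all other points. $\square$

**Remark 3.6** The constants in (1.5) are easy to compute. Equation (1.4) and Lemma 2.4 give $\rho$ and $\beta$. Substituting (3.1) into (2.1) and comparing coefficients then gives the $\theta_j$ one at a time, starting with

$$\theta_1=\frac{\rho^2+\beta(a+b)-2}{3}.$$

## 4 Applications and numerical examples

In practice an error is compared with the computed residual, since the true one is unknown. The two models are equivalent, because for all $g,v\in H$,

$$\|bg-v\|^2-\sigma^2\|v\|^2=b\big(\|g-v\|^2-\sigma^2\|g\|^2\big). \tag{4.1}$$

### 4.1 Proximal point methods with a constant tolerance

We first replace the summable tolerances in Theorem R by any constant less than one.

**Theorem 4.1** *Let $\lambda,\mu>0$, $\sigma\in(0,1)$, and $q=1/(1+2\lambda\mu)$. Let $B$ be maximal monotone and $\mu$-strongly monotone, with zero $p$. Suppose that the vectors $z_n$ satisfy*

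$$\|z_n-J_\lambda x_n\|\le\sigma\|z_n-x_n\|.$$

*Then (1.5) with $g_n=b(1+q)(x_n-z_n)$ satisfies $\|x_N-p\|\le M\rho^N\|x_0-p\|$. If $H$ is infinite-dimensional, then no method that accesses $B$ only through $N$ such vectors guarantees a factor smaller than $\rho^N$ for all such $B$.*

*Proof* We use the correspondence from [3]. By Minty's theorem [20], a mapping $J:H\to H$ is the resolvent $J_\lambda$ of such an operator exactly when $(1+\lambda\mu)J$ is firmly nonexpansive. This holds exactly when

$$T=q\big(2(1+\lambda\mu)J-I\big)=I-(1+q)(I-J)$$

is a $q$-contraction. By (4.1), the condition on $z_n$ is equivalent to the admissibility of $g_n$. Theorems 3.1 and 3.2 now apply. $\square$

### 4.2 The regularized variational inclusion problem

We return to the mapping in (1.2), with a fixed regularization parameter.

**Theorem 4.2** *Let $A,B$ be as in (1.1), let $S:H\to H$ be nonexpansive, and let $f:H\to H$ be a $k$-contraction. Fix $\lambda\in(0,2\alpha)$ and $\omega,\sigma\in(0,1)$, and put $q=1-\omega(1-k)$. Suppose that*

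$$z_n=S\big(\omega f(x_n)+(1-\omega)J_\lambda(x_n-\lambda Ax_n+e_n)\big),\qquad (1-\omega)\|e_n\|\le\sigma\|x_n-z_n\|.$$

*Then (1.5) with $g_n=b(x_n-z_n)$ satisfies $\|x_N-p_\omega\|\le M\rho^N\|x_0-p_\omega\|$, where the regularized solution $p_\omega$ is the fixed point of*

$$T=S\big(\omega f+(1-\omega)J_\lambda(I-\lambda A)\big).$$

*Proof* The mappings $J_\lambda$ and $I-\lambda A$ are nonexpansive [20]. Hence $T$ is a $q$-contraction and $\|z_n-Tx_n\|\le(1-\omega)\|e_n\|$. The conclusion follows from (4.1) and Theorem 3.1. $\square$

Similarly, if $A$ is $\mu$-strongly monotone and $L$-Lipschitzian with $\mu<L$, then $I-\mu L^{-2}A$ is a $\sqrt{1-\mu^2/L^2}$-contraction. In the setting of Theorem V, method (1.5) therefore converges linearly for every $\sigma<1$. We do not claim that its rate is optimal for this smaller class.

### 4.3 Values of the optimal rate

**Example 4.3** Let $q=\sigma$. The integrals are then elementary:

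$$I_1=\frac{\pi}{\sqrt a},\qquad I_2=\frac1{\sqrt a}\log\frac{1+\sqrt a}{q}.$$

By (1.4), the elliptic nome of $\rho$ is $\kappa=(1-\sqrt a)/(1+\sqrt a)$. Jacobi's formulas give

$$\rho=4\sqrt\kappa\left(\frac{\sum_{n\ge0}\kappa^{n(n+1)}}{1+2\sum_{n\ge1}\kappa^{n^2}}\right)^2,\qquad \beta=\frac1a\Big(1+2\sum_{n\ge1}\kappa^{n^2}\Big)^{-4}.$$

Table 1 lists rounded values of these formulas.

**Table 1** Worst-case rates and optimal constants for $q=\sigma$

| $q=\sigma$ | Picard rate | $\tau$ | $\rho$ | $\beta$ | $\theta_1$ |
|---|---|---|---|---|---|
| 0.28 | 0.638 | 0.538 | 0.528 | 0.925 | −0.006 |
| 0.50 | 1.250 | 0.866 | 0.828 | 0.779 | −0.048 |
| 0.60 | 1.560 | 0.960 | 0.914 | 0.699 | −0.090 |
| 0.80 | 2.240 | 1 | 0.994 | 0.537 | −0.209 |

**Example 4.4** Fix $\sigma$ and let $q\uparrow1$. The substitution $w=a\sin^2\varphi$ gives $\sqrt b\,I_2=\arccos\sigma+O(1-q)$. Also,

$$\sqrt b\,I_1=2K\big(\sqrt{1-a/b}\big)=\log(16b/a)+o(1).$$

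Thus $\rho\to1$, and $\pi K(\rho)/K(\sqrt{1-\rho^2})=\log\big(16/(1-\rho^2)\big)+o(1)$. It follows from (1.4) that

$$1-\rho\sim8\left(\frac{1-q}{8(1-\sigma^2)}\right)^{\pi/(2\arccos\sigma)}.$$

## 5 Conclusion

For $q$-contractions of an infinite-dimensional Hilbert space evaluated with relative error $\sigma$, where $q,\sigma\in(0,1)$, the optimal worst-case error after $N$ evaluations is of exact order $\rho(q,\sigma)^N$, with $\rho$ given by (1.4). Among methods of the form (1.5) with constant coefficients, this rate requires negative inertia on every past step. We have not determined the best constant $M$, and we make no claim that it stays bounded as $q$ or $\sigma$ approaches an endpoint of $(0,1)$.

## References

1. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)
2. Tianchai, P.: The zeros of monotone operators for the variational inclusion problem in Hilbert spaces. J. Inequal. Appl. 2021, 126 (2021)
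3. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of ICML (2022)
4. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976)
5. Vasin, A., Krivchenko, V., Kovalev, D., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)
6. Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47, 505–533 (1985)
7. Gutknecht, M.H., Niethammer, W., Varga, R.S.: $k$-step iterative methods for solving nonlinear systems of equations. Numer. Math. 48, 699–712 (1986)
8. de Klerk, E., Glineur, F., Taylor, A.B.: Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. SIAM J. Optim. 30, 2053–2082 (2020)
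9. Gannot, O.: A frequency-domain analysis of inexact gradient methods. Math. Program. 194, 975–1016 (2022)
10. Vasin, A., Gasnikov, A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026)
11. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 89–108 (1968)
12. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
14. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
15. Gidel, G., et al.: Negative momentum for improved game dynamics. In: Proceedings of AISTATS (2019)
16. Farouki, R.T., Moon, H.P., Ravani, B.: Minkowski geometric algebra of complex sets. Geom. Dedicata 85, 283–315 (2001)
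17. Greenhill, A.G.: The Applications of Elliptic Functions. Macmillan (1892)
18. Nehari, Z.: Conformal Mapping. McGraw-Hill (1952)
19. Donoghue, W.F.: Monotone Matrix Functions and Analytic Continuation. Springer (1974)
20. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
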